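# The Limits of Efficient Multidimensional Parsing of Lempel-Ziv Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitions of a $d$-dimensional array of side-length $n$ into single symbols and boxes that are copied, without circularity, from anywhere in the array. For every fixed $d\ge2$ and $0<\epsilon<1$, we show that it is NP-hard to distinguish binary arrays having such a parsing with at most $n$ blocks from those that need $n^{d-\epsilon}$ blocks. Hence, unless P = NP, no polynomial-time parser of this kind improves by a power of $n$ on the worst-case ratio $O(n^{d-1}\log n)$ of scanning the array and applying the one-dimensional Lempel-Ziv algorithm. If blocks may overlap and pointers may be followed in both directions, a greedy algorithm attains the ratio $1+d\ln n$.

## I. Introduction

The subject of this paper is how well an efficient algorithm can parse a multidimensional array into copies of its own sub-arrays.

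For strings there is a very good answer. The greedy Lempel-Ziv (LZ) parsing [1] is easy to compute. On every string, its number of phrases is within a logarithmic factor of the smallest macro scheme of Storer and Szymanski [2], in which phrases may be copied from either side [3].

Arrays can be reduced to strings by scanning them [4]. Krueger, Montúfar, Seiler, and Siegmund-Schultze [5] argued that scanning hides the correlations in the data, and proposed to parse directly into multidimensional blocks. They identified the shapes and the overlaps of the blocks as the central obstacles, and studied a parser with cubical blocks for ergodic sources. Their proposal raises a basic question. Can an efficient parser that respects the geometry come close to the best parsing of every array, or at least substantially closer than a scan does?

We show that the answer depends on the overlaps. For parsings into disjoint boxes, with sources anywhere in the array, scanning is within a factor $O(n^{d-1}\log n)$ of the optimum. Our main result is that in every dimension $d\ge2$ no polynomial-time algorithm achieves $n^{d-1-\epsilon}$, unless P = NP. It is even NP-hard to tell whether $n$ blocks suffice or $n^{d-\epsilon}$ are needed.

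If blocks may overlap and the decoder may follow pointers in both directions, a simple greedy algorithm comes within a logarithmic factor of the optimum, and hence of the best disjoint parsing. So the compression of the best disjoint parsing is nearly attainable, although the parsing itself is out of reach. Overlaps alone do not suffice for this. If they are allowed but all pointers must refer to earlier blocks, as in [5], we show that the ratio $2^{(\log n)^{1-\epsilon}}$ is NP-hard to achieve.

Disjoint parsings are the multidimensional macro schemes of Romana, Sciortino, and Urbina [6] and of Carfagna et al. [7], who compare them with other measures of repetitiveness. Exact minimization is NP-hard already for strings [8]. We know of no earlier polynomial inapproximability result for these schemes. Undirected pointers appear as substring equations in [9], [10], and approximation algorithms for them are studied, for strings, in [11]. Carfagna and Manzini [12] solve systems of equations between square submatrices and relate them to overlapping macro schemes.

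Several ideas come from elsewhere. The scanning bound uses the string attractors of Kempa and Prezza [13], and the greedy bound is an application of Wolsey's analysis of submodular covering [14]. In the main proof, a Ramsey argument defeats observers who each miss one coordinate, as in the work of Chandra, Furst, and Lipton [15]. We also use the cylinder intersections of Babai, Nisan, and Szegedy [16]. Confining a walker with few states to a small part of an abelian group is in the spirit of Cook and Rackoff [17].

Section II gives the definitions. Section III analyzes scanning, and Section IV presents the greedy algorithm. Section V contains the main result (Theorem V.1). Section VI treats pointers to earlier blocks, and Section VII closes with some remarks.

## II. Settings

Fix $d\ge2$ and a finite alphabet $\mathcal A$ with at least two symbols. Let $\Lambda_n=\{0,\dots,n-1\}^d$ and $N=n^d$. An array is an element $x\in\mathcal A^{\Lambda_n}$, given by its $N$ entries. Logarithms have base $|\mathcal A|$ unless indicated otherwise. Implied constants may depend on $d$.

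A *box* is a product of integer intervals. A *match* is a box $\lambda$ together with a shift $t\ne0$ such that $\lambda,\lambda+t\subseteq\Lambda_n$ and $x(v)=x(v+t)$ for all $v\in\lambda$. A *literal* is a single site together with its symbol. A *parsing* is a list of matches and literals, called *blocks*, whose boxes $\lambda_1,\lambda_2,\dots$ cover $\Lambda_n$. We consider three measures.

1. A parsing is *disjoint* if its boxes partition $\Lambda_n$ and the pointers $v\mapsto v+t$ lead from every site to a literal. Let $b(x)$ be the least number of blocks of a disjoint parsing.

2. A parsing is *causal* if every match satisfies $\lambda_i+t_i\subseteq\lambda_1\cup\dots\cup\lambda_i$. Its boxes may overlap. Let $z(x)$ be the least number of blocks of a causal parsing.

3. A set $M$ of matches defines a graph on $\Lambda_n$ with the edges $\{v,v+t\}$, for $(\lambda,t)\in M$ and $v\in\lambda$. Let $c(M)$ be its number of components, and put $e(x)=\min_M(|M|+c(M))$.

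The *decoding order* of a causal parsing sorts the sites by the first block that contains them. Ties within a match of shift $t$ are broken by decreasing $\langle v,t\rangle$. Every site is then a literal or points to an earlier site.

In a disjoint or causal parsing, every component of the graph of its matches contains a literal. Therefore $e(x)\le\min\{b(x),z(x)\}$.

## III. Scanning Codes

Write $x$ line by line as a string of length $N$. Compute its greedy LZ parsing, in which each phrase is a new symbol or a longest substring that also starts at an earlier position. Cut each phrase wherever it or its source passes to a new line. The result is a parsing of $x$ that is both disjoint and causal.

**Proposition III.1.** *This parsing has $O(n^{d-1}e(x)\log n)$ blocks. In particular, it approximates $b(x)$ and $z(x)$ within $O(n^{d-1}\log n)$.*

*Proof.* Let $M$ attain $e(x)$. In the string, each match becomes at most $n^{d-1}$ pairs of intervals with equal contents. Mark their endpoints, and mark one site in each component of the graph of $M$. This gives $\gamma\le4n^{d-1}e(x)$ marks.

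Every substring has an occurrence that contains a mark. To see this, take any occurrence and a path in the graph from one of its sites to a mark. If the occurrence has no mark, it lies inside the interval responsible for the first edge of the path. Translating it along that edge gives an occurrence with a shorter path, and we can repeat.

Thus there are at most $\gamma k$ distinct substrings of each length $k$. A string of length $N$ with this property has $O(\gamma\log N)$ LZ phrases [18]. A phrase of length $l$ is cut at most $2l/n+2$ times, which gives the bound. ∎

## IV. Greedy Algorithm

### A. The Coding Algorithm

The array is constant on each component of the graph of $M$. It can therefore be encoded by $n$ and $|M|$, three sites for each match, and one symbol for each component. The decoder computes the components and fills them in the order of their smallest sites. Apart from a header of length $O(\log N)$, the code has length
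$$\operatorname{cost}(M)=w|M|+c(M),\qquad w=\lceil3\log N\rceil .$$

### B. The Parsing Algorithm

We allow any price $w\ge1$ per match. The *gain* of a match $\beta$ is $c(M)-c(M\cup\{\beta\})$.

> **Algorithm 1.** Start with $M=\emptyset$. While some match has gain larger than $w$, add a match of largest gain to $M$. Return $M$.

There are at most $N$ rounds and $N^3$ matches, so a direct implementation takes $O(N^5)$ operations.

**Theorem IV.1.** *Let $B$ be the least cost of any set of matches of $x$. Algorithm 1 returns a set of cost at most $B(1+\ln(N/B))$.*

For $w=1$ we have $B=e(x)$. For $w=\lceil3\log N\rceil$, the cost is at most $1+\ln N$ times that of any disjoint or causal parsing, at $w$ symbols per match and one per literal.

*Proof.* Let $M^*$ be optimal, with $m^*$ matches and $c^*$ components. The gain of a match cannot increase when $M$ grows, because the rank function of a graph is submodular. Hence the gains of the matches in $M^*$ always sum to at least $c(M)-c^*$.

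When a step of gain $g$ lowers the number of components from $c$ to $c-g$, charge $w/g<1$ to each integer $i\in(c-g,c]$. If $i>B$, this charge is at most $wm^*/(i-c^*)\le B/i$. At termination $c(M)\le c^*+wm^*=B$, and we charge $1$ to each $i\le c(M)$. The total cost is at most
$$\sum_{i=1}^N\min\{1,B/i\}\le B(1+\ln(N/B)).\qquad∎$$

## V. Optimality of Scanning

**Theorem V.1.** *Fix $d\ge2$ and $0<\epsilon<1$. Given a binary array $x$ on $\Lambda_n$, it is NP-hard to distinguish*
$$b(x)\le n\qquad\text{from}\qquad b(x)\ge n^{d-\epsilon}.$$
*Consequently, unless P = NP, no polynomial-time algorithm approximates $b(x)$ within $n^{d-1-\epsilon}$.*

Together with Proposition III.1, this determines the best exponent in every dimension, assuming P ≠ NP.

### A. Outline of the Proof

We first turn a system of small labelled tiles into a binary array. A solution of the system that copies whole hyperplanes gives a parsing with at most $n$ blocks (Lemma V.3). Conversely, any parsing with substantially fewer than $n^d$ blocks gives a solution that copies whole lines (Lemmas V.2 and V.4).

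It remains to show that these two kinds of solvability are hard to tell apart. We reduce from Label Cover. Each vertex receives a gadget whose states carry an action of a group $\mathbb F_2^k$. Copying hyperplanes, one can move all states through the gadget by one chosen generator. Copying lines allows much more. However, the Hales-Jewett theorem provides an orbit on which all movements through the gadget lie in a subspace of dimension at most $2d$ (Lemma V.8). These subspaces give short lists of values, from which we find a pointer that never reaches a literal.

### B. Formal Proof

#### 1) Tile systems

A *tile* is a box of *cells*. Each cell has a *label*, and the tile has a *slope* in each of the $d$ directions. Labels and slopes are arbitrary names.

A *$j$-line* of a tile is obtained by fixing all coordinates except the $j$-th. It may consist of one cell. A *$j$-slice* is obtained by fixing the $j$-th coordinate. We require the labels on each line to be distinct.

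Two $j$-lines are *equal* if they carry the same sequence of labels and their tiles have the same slope in direction $j$. Two $j$-slices are *equal* if they carry the same array of labels and their tiles have the same slopes in all directions other than $j$.

A *tile system* is a finite family of tiles in which every label has one designated single-cell tile carrying it, called its *root*. A *routing* is a map $f$ from the non-root cells to the cells that has no cycles.

- It is a *slice routing* if every non-root tile has a direction $j$ such that $f$ translates each of its $j$-slices onto an equal slice.
- It is a *line routing* if every non-root cell lies on a line that $f$ translates onto an equal line. Such a line is called *moved*.

#### 2) The array of a tile system

Consider a system of $m$ tiles with sides at most a constant $L$. Let $p\ge2dm$ be a power of two. Put $D=14d^2\log_2p$, let $K$ be the least power of two with $K\ge(2L+1)D$, and set
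$$n=8d^2LmK^dp. \tag{1}$$
Thus $K=O(\log p)$. We take $p$ larger than a constant depending on $d$ and $L$, so that $K\le p$, $d(d+1)\le p$, and $n\le p^3$. Identify the slopes with distinct odd residues modulo $p$.

A tile with sides $L_j$ and slopes $\tau_j$ becomes a *piece*, which is a box with sides $L_jp$. For a cell $c$ and $s\in\mathbb Z_p^d$, let $v(c,s)$ be the site of the piece with local coordinates
$$L_jr_j+c_j,\qquad\text{where }0\le r_j<p\text{ and }\tau_jr_j\equiv s_j \pmod p .$$
Its *address* is $(\ell,s)$, where $\ell$ is the label of $c$. For a line $\Gamma$, the set $\Gamma_s=\{v(c,s):c\in\Gamma\}$ consists of consecutive sites.

Each root also receives *auxiliary pieces*, indexed by $0\le i<d$ and $\rho\in\mathbb Z_K^d$. They have the same shape and addresses as the piece of the root. When the target of a pointer is described as $\Gamma'_s$ and $\Gamma'$ is a root, we allow it to lie in any of these pieces.

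There are at most $2dmK^d$ pieces. Place them in $\Lambda_n$ with their smallest corners at consecutive multiples of $Lp+1$ on the first axis. No two pieces touch.

The entries of the array are first defined as linear forms over $\mathbb F_2$. Take variables $U_i(\ell,r,\rho)$ for $1\le i\le d$, labels $\ell$, $r\in\mathbb Z_p$, and $\rho\in\mathbb Z_K^d$. Put
$$F(\ell,s;\rho)=\sum_{i=1}^dU_i(\ell,s_i,\rho).$$
In the piece of a tile, a site with address $(\ell,s)$ gets the form $F(\ell,s;s\bmod K)$. In the auxiliary piece $(i,\rho)$, it gets
$$F\big(\ell,s;(s_1\bmod K,\dots,s_i\bmod K,\rho_{i+1},\dots,\rho_d)\big).$$
All other sites get the form $0$. A nonzero form determines the address. The binary array $x$ is obtained by assigning bits to the variables as in the next lemma.

**Lemma V.2.** *In time polynomial in $p$ one can find an assignment with the following property. Let $(\lambda,t)$ be a match, let $P$ be the piece of a tile, and let $\Gamma$ be a $j$-line of that tile. Suppose that*
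$$\lambda\cap P\text{ contains }\Gamma_s\text{ and has side at least }K\text{ in direction }j. \tag{2}$$
*Then $\Gamma_s+t=\Gamma'_s$ for a line $\Gamma'$ equal to $\Gamma$, and $t_j$ is a multiple of $Lp+1$.*

*Proof.* Call $K$ consecutive sites in a coordinate direction, inside the piece of a tile, a *segment*. Two sites of a segment differ in their labels or in $s\bmod K$, because slopes are odd. Hence, for each $i$, the $i$-th summands of their forms are distinct variables.

Suppose that a segment and a translate of it in $\Lambda_n$ have different forms in at least $D$ positions. For some $i$, the $i$-th summands differ in at least $D/d$ positions, where all summands of the zero form count as $0$. For each such position, draw an edge from the summand in the segment to the summand in the translate. The tails are distinct and there are no loops. So the cycles are disjoint, and at least half of the edges form a forest. The corresponding differences of forms are linearly independent.

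A random assignment therefore makes this segment and its translate agree with probability at most $2^{-D/(2d)}=p^{-7d}$. There are at most $dn^{2d}\le dp^{6d}$ such pairs, so some assignment separates all of them. We find one by the method of conditional expectations, computing the probabilities by Gaussian elimination.

Now assume (2), and take a segment in $\lambda\cap P$ on the lattice line through $\Gamma_s$. Its forms differ from those of its translate by $t$ in fewer than $D$ positions. Since $K\ge(2L+1)D$, they agree on $2L+1$ consecutive positions. The translates of these sites lie in a single piece $P'$ and have the same addresses.

Along a lattice line of any piece, each maximal run with constant second component of the address spells out the line of the tile. From one run to the next, the $j$-th coordinate of that component increases by the slope. Our $2L+1$ positions contain a complete run and both of its neighbors. Hence the two lattice lines come from equal lines of tiles, and the agreeing positions have the same local $j$-th coordinates. It follows that $t$ maps the entire lattice line of $P$ onto that of $P'$ and preserves addresses. Also, $t_j$ is the difference of the $j$-th coordinates of two corners. ∎

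**Lemma V.3.**

*(a) If the system has a slice routing, then $b(x)\le n$.*

*(b) Suppose the tiles can be listed, roots first, so that every non-root tile, except for $\mu$ single-cell tiles, has a direction in which each slice equals a slice of an earlier tile. Then $x$ has a parsing that is both disjoint and causal, with at most $n+\mu p^d$ blocks.*

*Proof.* A box of zeros needs at most $d+1$ blocks: one literal, extended in each direction by a match that overlaps its own source. The background splits into at most $d$ boxes per piece and one more. It therefore needs at most $2p$ blocks per piece.

An auxiliary piece $(0,\rho)$ is a sum of functions of single coordinates. Thus the sections obtained by fixing its last $d-i$ coordinates have at most two different contents, for each $i$. Parse it recursively, subdividing the first section with a given content into $p$ sections and copying the later ones. Single sites are literals. This takes at most $2dp$ blocks.

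For $i\ge1$, the hyperplane $s_i=r$ of the piece $(i,\rho)$ is a copy of the same hyperplane of the piece $(i-1,\rho')$. Here $\rho'$ is $\rho$ with its $i$-th entry replaced by $r\bmod K$. The piece of the root is the case $i=d$. Each of these pieces needs $p$ blocks. So far the parsing is disjoint and causal.

A slice of a tile corresponds to $p$ hyperplanes of its piece. Equal slices give the same hyperplanes in a permuted order. So a tile that is routed by slices needs at most $Lp$ blocks, and the pointers have no cycles because the routing has none. The total is at most $2dmK^d(2dL+2)p\le n$.

For (b), treat the tiles in the given order and use literals for the $\mu$ exceptions. ∎

**Lemma V.4.** *For any parsing of $x$ with $q$ blocks, there are $s\in\mathbb Z_p^d$ and a set $B$ of at most $2K^dq/p^d$ labels with the following property. If $c$ is a cell with label outside $B$, then every block containing $v(c,s)$ is a match that satisfies (2) for some line $\Gamma$ through $c$.*

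*In particular, if $b(x)<p^d/(2K^d)$, then the system has a line routing.*

*Proof.* Call a site $v(c,s)$ in a block $\lambda$ *irregular* for $\lambda$ if (2) fails for all $d$ lines through $c$. Within one piece, each coordinate of an irregular site has fewer than $K$ possible values. Indeed, either the corresponding side of $\lambda\cap P$ is shorter than $K$, or the coordinate is among its first or last $L$ values.

Among the pieces that $\lambda$ meets, all but two are crossed completely in the first direction, and these contain no irregular sites. So each block has at most $2K^d$ irregular sites. Choose the $s$ with the fewest irregular sites in total, and let $B$ be the set of their labels.

If the parsing is disjoint and $q<p^d/(2K^d)$, then $B$ is empty. For a non-root cell $c$, let $f(c)$ be the cell of the site to which $v(c,s)$ points, counting auxiliary pieces as roots. By Lemma V.2, $f$ is well defined and every non-root cell lies on a moved line. A cycle of $f$ would be a cycle of pointers. ∎

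#### 3) Three tools

We use two known theorems.

*Label Cover* (the PCP theorem with parallel repetition [19], [20], [21]). For every $\delta>0$ there are constants $k\ge2$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph of maximum degree at most $\Delta$, with a nonempty relation $R_{uu'}\subseteq\{1,\dots,k\}^2$ on each edge. In a *yes-instance*, some assignment of values in $\{1,\dots,k\}$ to the vertices satisfies all relations. In a *no-instance*, every assignment satisfies less than a $\delta$-fraction of them.

*Hales-Jewett* [22]. For every finite set $Z_1$ and every $c_0$ there is a $\nu$ such that each coloring of $Z_1^\nu$ with $c_0$ colors has a monochromatic combinatorial line. Such a line consists of all words that have prescribed letters outside a nonempty set $I$ of positions and one common, arbitrary letter on $I$.

For the third tool, write $[Q]=\{1,\dots,Q\}$. A *cylinder intersection* in $[Q]^d$ is a set $A_1\cap\dots\cap A_d$ in which membership in $A_j$ does not depend on the $j$-th coordinate.

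**Lemma V.5.** *For all positive integers $c_1,c_2$ there are a number $Q$, a coloring $\kappa:[Q]^d\to[c_2]$, and a permutation $\pi$ of $[Q]^d$ with the following property. If $A,A'$ are cylinder intersections of size at least $Q^d/c_1$, then $A\cap\pi^{-1}(A')$ contains points of every color.*

*Proof.* Choose $\kappa$ and $\pi$ uniformly and independently. A fixed set of $l$ points misses $\pi^{-1}(A')$ with probability at most $(1-1/c_1)^l$. So for fixed $A,A'$, a given color is missing with probability at most
$$\Big(1-\frac1{c_1c_2}\Big)^{|A|}\le\exp\Big(-\frac{Q^d}{c_1^2c_2}\Big).$$
There are at most $c_24^{dQ^{d-1}}$ choices of $A$, $A'$, and the color. The union bound succeeds for large $Q$. ∎

#### 4) The gadgets

Fix $k$ and $\Delta$ for Label Cover with $\delta=(2d)^{-2}$. Let $G=\mathbb F_2^k$, with unit vectors $\theta_1,\dots,\theta_k$. There are three kinds of *stages*:
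$$E_0,\dots,E_d,\qquad X_0,\dots,X_d,\qquad C_{\alpha,i}\quad(1\le\alpha\le k,\ 1\le i<d).$$
They serve for entering, exiting, and crossing a gadget. At $E_i$ and $X_i$, the directions $j\le i$ are *long* and the others are *short*. At $C_{\alpha,i}$ all directions are long. The $2d$ stages that have a short direction are called *outer*.

Let $\Sigma$ be the number of stages and put $c_0=(\Sigma+1)^{d\Sigma}$. Take $\nu$ from the Hales-Jewett theorem for $c_0$ colors and the set
$$Z_1=\{(y,h_1,\dots,h_d)\in G\times\mathbb F_2^d:\ h_1+\dots+h_d=0\}.$$
A *state* is an element $\omega=(y,h_1,\dots,h_d)$ of $\Omega=G^\nu\times(\mathbb F_2^\nu)^d$. Put $\sigma=\sigma(\omega)=h_1+\dots+h_d$. For $g\in G$ and $h\in\mathbb F_2^\nu$, let $gh\in G^\nu$ have the entry $g$ where $h$ is $1$, and $0$ elsewhere. The group $G$ acts on the states by
$$g\cdot\omega=(y+g\sigma,h_1,\dots,h_d).$$
The states with $\sigma=0$ are fixed, and they form the set $Z=Z_1^\nu$. All other orbits are free.

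Put $c_1=c_0^{|Z|}$ and $c_2=2\Delta4^k|\Omega|^2$, and take $Q,\kappa,\pi$ from Lemma V.5. The elements $a\in[Q]^d$ are called *slots*. All these objects depend only on $d$.

The *gadget* of a vertex $u$ has one cell $(S,a,\omega)$ for every stage $S$, slot $a$, and state $\omega$. The label of this cell is $(u,a,G\cdot\omega)$. The cells of each stage are grouped into tiles as follows.

- At $E_i$ and $X_i$, a tile is obtained by fixing $y$ and the pairs $(a_j,h_j)$ for $j>i$.
- At $C_{\alpha,i}$, a tile is obtained by fixing $y+\theta_\alpha(h_1+\dots+h_i)$.

In a long direction $j$, the cells are arranged by $(a_j,h_j)$ in one fixed order. The side is then $L=Q2^\nu$, and the slope is the name $u$. In a short direction the side is $1$, and the slope is the name $(u,E,y)$ or $(u,X,y)$, according to the stage. We call a line long or short according to its direction.

Put $\theta(S,j)=\theta_\alpha$ if $S=C_{\alpha,i}$ with $j\le i$, and $\theta(S,j)=0$ otherwise. Along a long $j$-line, the quantity $y+\theta(S,j)\sigma$ is constant. The line through $(S,a,\omega)$ therefore contains exactly one state from $Z$, its *anchor*
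$$\big(y+\theta(S,j)\sigma,\ h_1,\dots,h_j+\sigma,\dots,h_d\big). \tag{3}$$
The long $j$-lines of stage $S$ are indexed by their anchor in $Z$ and the coordinates of $a$ other than $a_j$.

#### 5) The tests

A *test* consists of an edge $uu'$ with $u$ on the left side of the graph, two states $\omega_u,\omega_{u'}\notin Z$, and two linear forms $\varphi_u,\varphi_{u'}$ on $G$ such that
$$\varphi_u(\theta_\alpha)=1\ \text{ or }\ \varphi_{u'}(\theta_{\alpha'})=1\qquad\text{for all }(\alpha,\alpha')\in R_{uu'}. \tag{4}$$
Each vertex takes part in at most $c_2/2$ tests. Color the tests greedily with $c_2$ colors so that tests sharing a vertex have different colors.

For each test and each slot $a$ whose color $\kappa(a)$ is that of the test, put $a_u=a$ and $a_{u'}=\pi(a)$. Identify the labels $(u,a_u,G\cdot\omega_u)$ and $(u',a_{u'},G\cdot\omega_{u'})$, and call the result a *test label*. Each slot of a gadget is used for at most one test label. So distinct labels of one gadget remain distinct.

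Give each label a root with all slopes equal to the name $\mathsf{root}$. Give each test label a further single-cell tile, its *relay*, with all slopes equal to the name $\mathsf{relay}$.

Consider two single-cell tiles with the same label, one with all slopes $\tau$ and one with all slopes $\tau'$. A *wire* between them consists of $d-1$ new single-cell tiles with that label. The $i$-th has slope $\tau'$ in the first $i$ directions and $\tau$ in the others. Consecutive tiles differ in one slope, so they are equal as slices in that direction. We add the following wires.

- For each test label and each $w\in\{u,u'\}$, join the relay to the cell $(E_0,a_w,\omega_w)$ in the gadget of $w$.
- In the same situation, and for each $g\in G$, join $(X_0,a_w,g\cdot\omega_w)$ to the root if $\varphi_w(g)=1$, and to the relay if $\varphi_w(g)=0$.
- Join every remaining cell of stage $X_0$ to the root of its label.

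This completes the tile system. It is computable in polynomial time, and its sides are at most the constant $L$.

**Lemma V.6.** *The system of a yes-instance has a slice routing.*

*Proof.* Let $u\mapsto\alpha(u)$ satisfy all relations. In the gadget of $u$, route
$$E_0\to\dots\to E_d\to C_{\alpha(u),1},\qquad C_{\alpha,1}\to\dots\to C_{\alpha,d-1}\to X_d\ \text{ for all }\alpha,\qquad X_d\to\dots\to X_0 .$$
All steps keep the slot. They also keep the state, except that the step $C_{\alpha,d-1}\to X_d$ replaces $\omega$ by $\theta_\alpha\cdot\omega$. So all steps keep the label.

We check that the steps translate slices onto equal slices. The tiles of $E_{i-1}$ are equal to the $i$-slices of the tiles of $E_i$, and likewise for $X$. For the other steps, read $E_d$ as $C_{\alpha,0}$. On an $i$-slice of a tile of $C_{\alpha,i-1}$, the quantity $y+\theta_\alpha(h_1+\dots+h_i)$ is constant. For $i<d$ it specifies the target tile in $C_{\alpha,i}$. For $i=d$ it is the first component of $\theta_\alpha\cdot\omega$, so it specifies the target tile in $X_d$.

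Direct the wires away from stage $X_0$ and toward stage $E_0$. By (4), each test label has an endpoint $w$ with $\varphi_w(\theta_{\alpha(w)})=1$. Route its relay into the wire that leads to $(E_0,a_w,\omega_w)$. The path from the relay then reaches $(X_0,a_w,\theta_{\alpha(w)}\cdot\omega_w)$ and continues to the root. Every other path reaches a root or a relay. Hence there are no cycles. ∎

#### 6) Line routings

**Lemma V.7.** *Two equal long $j$-lines belong to the same gadget. If their stages are $S$ and $S'$, then the cell $(S,a,\omega)$ of the first corresponds to the cell*
$$\big(S',\,a,\,(\theta(S,j)+\theta(S',j))\cdot\omega\big)$$
*of the second.*

*Proof.* The slope determines the gadget. Corresponding cells have the same label, and hence the same slot, the same orbit, and the same $h_1,\dots,h_d$. The orbit of an anchor is a single state, so the two anchors coincide. By (3), the first components of corresponding states satisfy $y+\theta(S,j)\sigma=y'+\theta(S',j)\sigma$. ∎

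The next lemma is the core of the proof.

**Lemma V.8.** *Let $f$ be a line routing and $u$ a vertex. There are a cylinder intersection $A_u$ of size at least $Q^d/c_1$, a state $\omega_u\notin Z$, and a subspace $V_u\subseteq G$ of dimension at most $2d$ with the following property.*

*Let $a\in A_u$, let $g\in G$, and let $S$ be an outer stage. If the cell $(S,a,g\cdot\omega_u)$ in the gadget of $u$ lies on a moved long line, then a positive iterate of $f$ takes it to a cell $(S',a,g'\cdot\omega_u)$ of this gadget with $S'$ outer and $g'\in g+V_u$.*

*Proof.* Mark each moved long line of the gadget with the stage of its image, and each other long line with a blank. For a slot $a$ and $\zeta\in Z$, let $\chi_a(\zeta)$ list the marks of the long lines that have anchor $\zeta$ and meet slot $a$. There is one such line for each stage and each of its long directions. Thus $\chi_a$ is a coloring of $Z$ with at most $c_0$ colors.

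There are at most $c_1$ such colorings. Let $\chi$ be a most frequent one, and put $A_u=\{a:\chi_a=\chi\}$. The marks of the $j$-lines do not depend on $a_j$, so $A_u$ is a cylinder intersection of the required size.

Take a monochromatic combinatorial line of $\chi$, with variable positions $I$. Regard states as words of length $\nu$ over $G\times\mathbb F_2^d$. Let $\omega_u$ have the prescribed letters outside $I$, and the letter with $y=0$ and $(h_1,\dots,h_d)=(1,0,\dots,0)$ on $I$. Then $\sigma(\omega_u)$ is the indicator of $I$, so $\omega_u\notin Z$.

By (3), the anchor of any long line through a cell $(S,a,g\cdot\omega_u)$ has the prescribed letters outside $I$ and one common letter on $I$. It therefore lies on the combinatorial line. Consequently, for $a\in A_u$, the marks of the long lines through $(S,a,g\cdot\omega_u)$ depend on neither $g$ nor $a$.

Call $S$ *idle* if all these marks are blank. Every non-root cell lies on a moved line, so idle stages are outer. If $S$ is not idle, Lemma V.7 gives a stage $S'$ and an element $\gamma\in G$, depending only on $S$, such that
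$$f(S,a,g\cdot\omega_u)=(S',a,(g+\gamma)\cdot\omega_u)\qquad\text{for all }g\in G,\ a\in A_u .$$
Since $f$ has no cycles, iterating this rule from a non-idle stage $S$ leads to an idle stage. Let $\gamma_S$ be the sum of the increments up to that point. Let $V_u$ be the span of the $\gamma_S$ over the non-idle outer stages, of which there are at most $2d$. ∎

**Lemma V.9.** *The system of a no-instance has no line routing.*

*Proof.* Suppose $f$ is a line routing, and apply Lemma V.8 to every vertex. For each $u$, choose unit vectors whose images form a basis of $G/V_u$. Let $\varphi_u$ be the linear form that vanishes on $V_u$ and equals $1$ on the chosen vectors. The list $B_u=\{\alpha:\varphi_u(\theta_\alpha)=0\}$ then has at most $2d$ elements.

If every relation $R_{uu'}$ met $B_u\times B_{u'}$, random values from the lists would satisfy at least a $(2d)^{-2}$-fraction of the relations on average. This is impossible in a no-instance. Hence (4) holds for some edge $uu'$, and this edge, with $\omega_u,\omega_{u'},\varphi_u,\varphi_{u'}$, is a test. By Lemma V.5 it has a test label $\ell$ with $a_u\in A_u$ and $a_{u'}\in A_{u'}$.

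We show that the path from the relay of $\ell$ never ends. All its cells have label $\ell$. For $w\in\{u,u'\}$, let $y_w(g)$ be the first component of $g\cdot\omega_w$. The map $g\mapsto y_w(g)$ is injective. Call the following slopes *closed*:
$$\mathsf{relay},\qquad(w,E,y_w(g))\ \text{ and }\ (w,X,y_w(g))\quad\text{for }w\in\{u,u'\},\ \varphi_w(g)=0 .$$
Regard all directions of roots, relays, and wires as short. Call a cell with label $\ell$ *trapped* if its tile has a closed slope in a short direction. The relay is trapped and the root is not.

For a trapped cell, the slopes in all short directions are closed. For the relay and for gadget cells this holds because these slopes coincide. For wires it holds because every wire with label $\ell$ joins two closed slopes or two slopes that are not closed.

A trapped cell lies on a moved line. If that line is short, its image has the same label and the same slope in that direction, so it is trapped. If the line is long, the cell is $(S,a_w,g\cdot\omega_w)$ with $S$ outer and $\varphi_w(g)=0$. By Lemma V.8, the path goes on to a cell $(S',a_w,g'\cdot\omega_w)$ with $S'$ outer and $g'\in g+V_w$. Since $\varphi_w$ vanishes on $V_w$, this cell is trapped as well.

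Thus every trapped cell is followed by another one. The path is infinite, so $f$ has a cycle, a contradiction. ∎

*Proof of Theorem V.1.* Given a Label Cover instance, build its tile system, with $m$ tiles. Let $p$ be the least power of two that exceeds both $m^{2d/\epsilon}$ and a sufficiently large constant depending on $d$ and $\epsilon$. The array $x$ is computable in polynomial time by Lemma V.2.

For a yes-instance, Lemmas V.6 and V.3 give $b(x)\le n$. For a no-instance, Lemmas V.9 and V.4 give $b(x)\ge p^d/(2K^d)$. By (1) we have $n\le p^{1+\epsilon/(2d)+o(1)}$, and therefore
$$n^{d-\epsilon}\le p^{d-\epsilon/2+o(1)}<p^d/(2K^d).$$
So $b(x)>n^{d-\epsilon}$ for a no-instance, and an approximation within $n^{d-1-\epsilon}$ would distinguish the two cases. ∎

The construction also shows, without any complexity assumption, that forbidding overlaps can cost essentially the whole factor in Proposition III.1.

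**Corollary V.10.** *For every $d\ge2$ and infinitely many $n$, there are binary arrays with $e(x)=O(n)$ and $b(x)=\Omega\big(n^d/(\log n)^{d^2+d}\big)$.*

*Proof.* Fix a no-instance and let $p\to\infty$. Then $n=\Theta(p\log^dp)$, and the bound on $b(x)$ follows as above.

For $e(x)$, take the matches that Lemmas V.3 and V.6 provide, for all $k$ choices at each stage $E_d$ and both choices at each relay. There are at most $kn$ of them. The relations are nonempty, so by (4) every relay is connected to its root. Hence every site is connected to one of the at most $n$ literals of Lemma V.3. ∎

## VI. Causal Parsings

The same arrays give a lower bound when overlaps are allowed but pointers must refer to what has already been decoded.

**Theorem VI.1.** *Fix $d\ge2$ and $0<\epsilon<1$. For binary arrays, it is NP-hard to approximate $z(x)$ within $2^{(\log n)^{1-\epsilon}}$. The same holds for the least size of a parsing that is both disjoint and causal.*

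*Proof.* We use a theorem of Dinur and Safra [23]. For every $\epsilon'>0$, it is NP-hard to approximate the least number $\mu$ of true variables in a satisfying assignment of a monotone formula $\Phi$ within $2^{(\log|\Phi|)^{1-\epsilon'}}$. We may assume that $\Phi$ has binary gates, at least one gate, and no constants.

*Step one: rules.* For each variable $y$, make a private copy of the gates of $\Phi$. Take the variables and all copied gates as atoms. An AND gate follows from its two inputs together, an OR gate follows from either input, and $y$ follows from the output of its own copy. A set of atoms is *generating* if all atoms can be derived from it.

The true variables of a satisfying assignment are generating. Conversely, take a generating set and replace each gate in it by the variable that owns the gate. The resulting variables satisfy $\Phi$. Otherwise some variable would lie outside this set, and the first such variable to be derived could not be obtained from its copy. So the least size of a generating set is $\mu$.

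Replace each atom $y$ by three labels $y^0,y^1,y^2$, with *classes* $\eta(y^i)=i\in\mathbb Z_3$. Add the rules $y^0\Rightarrow y^1$ and $y^1\Rightarrow y^2$. In the old rules, use class $2$ for the premises and class $0$ for the conclusion. The least size of a generating set is still $\mu$. Every label is now the conclusion of a rule, and a rule whose conclusion has class $\eta$ has premises of class $\eta-1$.

*Step two: tiles.* Consider a rule with labels $\ell_0,\dots,\ell_{q-1}$, where $q\in\{2,3\}$, and with conclusion of class $\eta$. Make one tile for each $\tau\in\{\eta,\eta+1\}$, each $0\le i<d$, and each $r\in\mathbb Z_q$, as follows.

- In the directions $j\le i$, the side is $q$ and the slope is the name of the rule.
- In the other directions, the side is $1$ and the slope is $\tau$.
- The cell $c$ has label $\ell_{r+c_1+\dots+c_i}$, with the index taken modulo $q$.

Call $\tau$ the *station* of the tile. For $i=0$ the tiles are single cells, which we denote by $[\ell,\tau]$ and share among the rules. The root of $\ell$ is $[\ell,\eta(\ell)]$.

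Let $m$ be the number of tiles. Form the array $x$ of Section V with $L=3$ and $p=\Theta(m^2)$ large enough that $n\le p^2$. We claim that both minima in the theorem lie between $\mu p^d/(2K^d)$ and $2\mu p^d$.

*Step three: the upper bound.* List the roots, and then the tiles $[\ell,\eta(\ell)+1]$ for $\ell$ in a smallest generating set. Treat each rule once its premises have been derived. At that moment its single cells at station $\eta$ have been listed.

List its other tiles at station $\eta$ by increasing $i$, using $i$-slices. For $i=d-1$, the tiles at the two stations are equal as $d$-slices. Then list the tiles at station $\eta+1$ by decreasing $i$, omitting any already listed. For the conclusion $\ell$, this supplies $[\ell,\eta(\ell)+1]$. Lemma V.3(b) gives a disjoint causal parsing with at most $n+\mu p^d\le2\mu p^d$ blocks.

*Step four: the lower bound.* Take a causal parsing, with $s$ and $B$ from Lemma V.4. Call a cell *active* if its station differs from the class of its label. We show that the label $\ell$ of every active cell $c$ can be derived from $B$. We use induction along the decoding order of the sites $v=v(c,s)$, and may assume $\ell\notin B$.

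The first block containing $v$ is a match $(\lambda,t)$. By Lemma V.2, it translates $\Gamma_s$ onto $\Gamma'_s$, where $\Gamma$ is a $j$-line through $c$ and $\Gamma'$ is equal to $\Gamma$. All sites of $\Gamma'_s$ precede $v$. Indeed, they lie in $\lambda$ or in earlier blocks, and for $v'\in\Gamma_s$ we have
$$\langle v'+t,t\rangle-\langle v,t\rangle=|t|^2+(v'_j-v_j)t_j>0,$$
because $t_j=0$ or $|t_j|>L$.

If the cell with label $\ell$ on $\Gamma'$ is active, the induction hypothesis applies. Otherwise the station has changed, so $\Gamma$ has more than one cell. Then $\Gamma'$ carries all labels of one rule, at station $\eta(\ell)$. The class of a premise is never a station of its rule. Hence $\ell$ is the conclusion, and the premises on $\Gamma'$ are active. They can be derived by induction, and so can $\ell$.

Every label has an active cell, so $B$ is generating. Thus the parsing has at least $\mu p^d/(2K^d)$ blocks, which proves the claim.

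Finally, $n$ is polynomial in $|\Phi|$ and $K=O(\log n)$. An approximation within $2^{(\log n)^{1-\epsilon}}$ would therefore approximate $\mu$ within $2^{(\log|\Phi|)^{1-\epsilon/2}}$ for large $|\Phi|$. ∎

## VII. Remarks

Our results concern individual arrays in the worst case, and blocks that are translated boxes. They do not rule out an advantage of multidimensional parsing for particular sources, such as the ergodic ones considered in [5]. The constants in Theorem V.1 come from the Hales-Jewett theorem and are very large.

The inapproximability bounds also hold for the length of any pointer code that spends between one and $O(\log n)$ symbols per block, since the logarithmic factor is absorbed by a change of $\epsilon$.

For causal parsings, a gap remains between Theorem VI.1 and the upper bound $O(n^{d-1}\log n)$ from scanning. The proof of Theorem V.1 does not close it, because its short parsings are acyclic site by site but need not be acyclic block by block.

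Algorithm 1 is neither sequential nor fast. We do not know whether its guarantee can be reached in nearly linear time, or whether some polynomial-time code has length $O(e(x)\log n)$ for every array.
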